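# A short convergence proof for the Inexact Quasi-Newton Cimmino method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the local convergence theorem of Bergamaschi, Moret and Zilli for an inexact Broyden method with a block Cimmino preconditioner $H$. The Jacobian at the root is assumed nonsingular, and $F$ satisfies a Dini-type condition there. The starting point and the initial Jacobian approximation $A$ must be sufficiently accurate, and the relative errors of the linear solves must be bounded by a fixed constant less than one. The iterates then converge $q$-linearly in the norm induced by $HA$, and $q$-superlinearly if those relative errors tend to zero. Both conclusions follow from one induction, which shows that a scalar energy does not increase. The proof needs only square summability where the original theorem assumes summability.

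*Key words:* Nonlinear equations, Inexact Quasi-Newton method, Broyden update, row-projection method, superlinear convergence.

## 1 Introduction

Consider a system of $n$ nonlinear equations

$$F(x)=0,\qquad F:D\subset R^n\to R^n, \tag{1}$$

with Jacobian matrix $J(x)$. Bergamaschi, Moret and Zilli [1] solve (1) by Broyden's method [2], computing each correction only approximately, in the spirit of [4], with a row-projection solver. Their main result, Theorem 3.1 of [1], gives local linear and superlinear convergence under a weak regularity condition.

The classical analysis of such methods [3,5], presented in Chapter 8 of [6], has three stages. A bounded deterioration estimate yields linear convergence. A second estimate shows that the error in the Jacobian vanishes along the steps. Finally, the Dennis–Moré criterion turns this into superlinear convergence. Hilbert space versions are given in [7,8], a theory for least change updates within inexact Newton methods in [10], and explicit rates in [9].

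Here the three stages are replaced by a single induction. The update changes the error matrix on just one vector of an orthonormal basis, so its effect on the squared Frobenius norm is known exactly. Adding to this squared norm a bound for all future nonlinear errors gives an energy that does not increase. Its size controls the linear rate, and its decrements give the superlinear rate. No convergence result from the literature is used. Section 4 compares the argument with earlier ones and credits its ingredients.

We first recall the preconditioner. Fix a partition of the rows into $p$ blocks. For a nonsingular $n\times n$ matrix $A$ with row blocks $A_1,\dots,A_p$, put

$$H=[A_1^+,\dots,A_p^+],\qquad A_i^+=A_i^T(A_iA_i^T)^{-1}. \tag{2}$$

Then $HA=P_1+\dots+P_p$, where $P_i=A_i^+A_i$ is the orthogonal projector onto the row space of $A_i$. This matrix is symmetric positive definite (Lemma A.1), and we write $\|x\|_{HA}=(x^THAx)^{1/2}$.

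## 2 The Inexact Quasi-Newton method

The iteration of [1] is the following. We take the stopping tolerance to be zero, since a positive one only truncates the sequence.

ALGORITHM: INEXACT QUASI-NEWTON CIMMINO

Given $x_0$ and $A$, form $H$ by (2) and put $B_0=HA$, $k=0$.

WHILE $F(x_k)\ne0$ DO

- find an approximation $s_k$ to the solution $s$ of
$$B_ks=-HF(x_k); \tag{3}$$
- put $x_{k+1}=x_k+s_k$ and $y_k=H(F(x_{k+1})-F(x_k))$;
- put $B_{k+1}=B_k+(y_k-B_ks_k)(HAs_k)^T/\|s_k\|_{HA}^2$ and increase $k$ by one.

END WHILE

The update enters the proof only through the two properties

$$B_{k+1}s_k=y_k,\qquad B_{k+1}z=B_kz\quad\text{whenever } s_k^THAz=0. \tag{4}$$

In [1] the vector $s_k$ comes from the Conjugate Gradient (CG) method. Below it may be any vector that is accurate enough.

## 3 Convergence results

The accuracy of the $k$-th solve of (3) is measured by

$$\varepsilon_k=\frac{\|s-s_k\|_{HA}}{\|s\|_{HA}}.$$

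**Assumptions 3.1.** *The set $D$ is open and convex, $F$ is Fréchet differentiable on $D$, and $x^*\in D$ is a zero of $F$ with $J(x^*)$ nonsingular. Write $S(r)=\{x:\|x-x^*\|_2\le r\}$ and fix $R>0$ with $S(R)\subset D$. Put $\omega(0)=0$ and, for $0<r\le R$,*

$$\omega(r)=\sup_{x,y\in S(r),\ x\ne y}\frac{\|F(x)-F(y)-J(x^*)(x-y)\|_2}{\|x-y\|_2}.$$

*For every $\varepsilon\in(0,1)$,*

$$\lim_{r\to0}\ \sum_{k=0}^\infty\omega(\varepsilon^kr)^2=0. \tag{5}$$

In [1], condition (5) is assumed without the squares. That condition implies (5), since $\sum a_k^2\le(\sum a_k)^2$ for $a_k\ge0$. The converse fails for $\omega(r)=1/\log(1/r)$.

**Theorem 3.1.** *Let Assumptions 3.1 hold and let $0\le\bar\varepsilon<\varepsilon<1$. There are $\delta,\eta>0$ with the following property. If*

$$\|J(x^*)-A\|_2\le\eta,\qquad \|x^*-x_0\|_{HA}\le\delta,\qquad \varepsilon_k\le\bar\varepsilon\ \text{ for all }k,$$

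*then the algorithm is well defined, every $B_k$ is invertible, and*

$$\|x^*-x_{k+1}\|_{HA}\le\varepsilon\,\|x^*-x_k\|_{HA}. \tag{6}$$

*The iterates either reach $x^*$ in finitely many steps or converge to it. In the latter case the convergence is $q$-superlinear if $\varepsilon_k\to0$.*

The bound $\bar\varepsilon$ is called $\varepsilon_0$ in [1]. It is fixed before $\delta$ and $\eta$, as it is in condition (A.4) of the proof given there.

This order of quantifiers is necessary. Take $n\ge2$, $F(x)=Jx$ and $A=\theta J$, with $\theta\neq1$ arbitrarily close to $1$. Let $s_0$ be an $HA$-orthogonal projection of $s=-x_0/\theta$, as is any CG iterate started from zero. Then

$$\|x_1\|_{HA}^2=\big[\varepsilon_0^2+(1-1/\theta)^2(1-\varepsilon_0^2)\big]\,\|x_0\|_{HA}^2,$$

which violates (6) when the first relative error $\varepsilon_0<\varepsilon$ is close enough to $\varepsilon$.

The complete proof of Theorem 3.1 is in Appendix A.

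## 4 Comparison with earlier proofs

Let $E_k$ be the normalized error in $B_k$, $t_k$ the unit step, and $r_k$ the normalized nonlinear remainder, as defined in Appendix A. In orthonormal coordinates the update reads

$$E_{k+1}=E_k(I-t_kt_k^T)+r_kt_k^T.$$

The proofs in [1,6] separate these two terms by the triangle inequality, which gives bounded deterioration. Superlinear convergence then takes a second pass through the iteration. In [6] this uses a projection lemma, a further summation and the Dennis–Moré criterion. In [1] a second matrix norm is introduced, and the reader is referred to Theorem 8.2.2 of [6] for the remaining argument.

The two terms are, however, orthogonal in the Frobenius inner product. Keeping the resulting equality (A.7) makes the second pass unnecessary. Likewise, the one estimate (A.6) serves both as the contraction estimate and in place of the Dennis–Moré criterion. The matrix square roots and the perturbation theory of pseudo-inverses used in [1] are not needed.

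The ingredients have precedents. The use of the Frobenius norm and of the quantity $E_kt_k$ goes back to [3,5]. Identity (A.7) is elementary, and it is a matrix form of the energy conservation relation for normalized adaptive filters [12]. The closest analysis of Broyden's method that we know is that of Lin, Ye and Zhang [9]. They also control the squared Frobenius norm of the normalized error. They treat exact solves and a Jacobian that is Lipschitz at $x^*$, and prove a linear and a superlinear rate in separate lemmas. Nguyen Thai An [11] uses a square-Dini condition, and a series like our $\Omega$, with the trace–determinant potential for a BFGS scheme. There the geometric decrease of the iterates comes from a separate descent step.

Our contribution is to combine these ingredients in one energy that supplies both rates and accommodates inexact solves. The result is the simplest proof of the theorem known to us.

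## 5 Conclusions and future topics

Under the hypotheses of Theorem 3.1, linear and superlinear convergence follow from one inequality for the iterates and one identity for the matrices. The preconditioner matters only through the inner product it defines. We have not determined whether the square summability condition (5) can be weakened further.

## A Proof of Theorem 3.1

Write $J=J(x^*)$. The norm $\|\cdot\|_{HA}$ depends on $A$, so we first check that it is uniformly equivalent to the Euclidean norm.

**Lemma A.1.** *If $A$ is nonsingular, then $HA$ is symmetric positive definite and $H$ is invertible. There are $\eta_0>0$ and $c\ge1$ such that every $A$ with $\|J-A\|_2\le\eta_0$ is nonsingular and satisfies*

$$c^{-1}\|x\|_2\le\|x\|_{HA}\le c\,\|x\|_2\qquad\text{for all }x\in R^n.$$

**Proof of Lemma A.1.** The matrix $HA=\sum_iP_i$ is symmetric, and $x^THAx=\sum_i\|P_ix\|_2^2$. If this sum vanishes, then $A_ix=A_iP_ix=0$ for all $i$, so $x=0$. Thus $HA$ is positive definite, and the square matrix $H$ is invertible. By (2), $HA$ is a continuous function of $A$ on the open set of nonsingular matrices. Its eigenvalues therefore stay in some interval $[c^{-2},c^2]$ for $A$ near $J$. □

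**Proof of Theorem 3.1.**

*Constants.* Put $L=c^2\|J^{-1}\|_2$ and, for $0\le r\le R/c$,

$$\mu(r)=L\,\omega(cr),\qquad \Omega(r)=\sum_{j=0}^\infty\mu(\varepsilon^jr)^2=\mu(r)^2+\Omega(\varepsilon r). \tag{A.1}$$

Both functions are nondecreasing, and by (5) they tend to $0$ with $r$. Choose $\gamma\in(0,1)$, and then positive $\delta\le R/c$ and $\eta\le\eta_0$, so small that

$$\lambda^2(\bar\varepsilon+3\gamma)\le\varepsilon,\quad\text{where }\lambda=\frac{1+\gamma}{1-\gamma},\qquad\text{and}\qquad nL^2\eta^2+\Omega(\delta)\le\gamma^2. \tag{A.2}$$

None of these constants depends on $A$ or $x_0$.

*The energy.* Let $A$ and $x_0$ satisfy the hypotheses. Write $|x|=\|x\|_{HA}$, and understand orthogonality with respect to $x^THAy$. For a matrix $E$ put $\|E\|_F^2=\sum_i|Eq_i|^2$, where $q_1,\dots,q_n$ is an orthonormal basis. This Frobenius norm does not depend on the choice of basis, and $|Ez|\le\|E\|_F|z|$.

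Define $N$ and $E_k$ by

$$F(x)=J\big(x-x^*+N(x)\big),\qquad B_k=HJ(I+E_k),$$

and put

$$e_k=x_k-x^*,\qquad V_k=\|E_k\|_F^2+\Omega(|e_k|).$$

We have $N(x^*)=0$. By Lemma A.1, for $r\le\delta$ the ball $|x-x^*|\le r$ lies in $S(cr)\subset D$, and for $x,y$ in this ball

$$|N(x)-N(y)|\le c\,\|J^{-1}\|_2\,\omega(cr)\,\|x-y\|_2\le\mu(r)\,|x-y|. \tag{A.3}$$

Similarly $E_0=J^{-1}(A-J)$ satisfies $|E_0z|\le L\eta|z|$. So (A.2) shows that

$$|e_k|\le\delta,\qquad V_k\le\gamma^2 \tag{A.4}$$

holds for $k=0$. We assume (A.4) for some $k$ and prove it for $k+1$.

*The step.* Put $\mu_k=\mu(|e_k|)$. By (A.4), both $\|E_k\|_F$ and $\mu_k$ are at most $\gamma$. Hence $|(I+E_k)z|\ge(1-\gamma)|z|$ for all $z$, and $B_k$ is invertible. If $e_k=0$, the algorithm stops. Otherwise (3) reads

$$(I+E_k)s=-e_k-N(x_k),\qquad\text{where } |N(x_k)|\le\mu_k|e_k|\le\gamma|e_k|. \tag{A.5}$$

It follows that $F(x_k)\ne0$ and $0<|s|\le\lambda|e_k|$. Since $\varepsilon_k<1$, also $0<|s_k|\le2|s|$. Put $t_k=s_k/|s_k|$. By (A.5),

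$$e_{k+1}=e_k+s_k=(I+E_k)(s_k-s)-E_ks_k-N(x_k).$$

The three terms on the right have norms at most $(1+\gamma)\varepsilon_k|s|$, $\ 2|E_kt_k|\,|s|$ and $\mu_k|e_k|$. As $1+\gamma\le\lambda$, we obtain

$$\frac{|e_{k+1}|}{|e_k|}\le\lambda^2\big(\varepsilon_k+2|E_kt_k|+\mu_k\big). \tag{A.6}$$

The right side is at most $\lambda^2(\bar\varepsilon+3\gamma)\le\varepsilon$. This proves (6) at step $k$, and in particular $x_{k+1}\in D$.

*The update.* Put $r_k=(N(x_{k+1})-N(x_k))/|s_k|$. Then $y_k=HJ(s_k+|s_k|r_k)$, and (A.3) with $r=|e_k|$ gives $|r_k|\le\mu_k$. By (4), $E_{k+1}t_k=r_k$, while $E_{k+1}$ and $E_k$ agree on the vectors orthogonal to $t_k$. Computing both Frobenius norms in an orthonormal basis containing $t_k$, we get

$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-|E_kt_k|^2+|r_k|^2. \tag{A.7}$$

By (6) and (A.1), $\Omega(|e_{k+1}|)\le\Omega(\varepsilon|e_k|)=\Omega(|e_k|)-\mu_k^2$. Adding this to (A.7) gives

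$$V_{k+1}\le V_k-|E_kt_k|^2. \tag{A.8}$$

Thus (A.4) holds for $k+1$, and the induction is complete.

*Conclusion.* If the algorithm does not stop, then $e_k\to0$ by (6), so $\mu_k\to0$. The sequence $V_k$ is nonnegative and nonincreasing, so (A.8) gives $|E_kt_k|\to0$. If also $\varepsilon_k\to0$, the right side of (A.6) tends to zero, which is $q$-superlinear convergence. □
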